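# The Vote of Maximum Excluding Ellipsoids: Sharp Asymptotic Guarantees on Overlapping Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers for unbalanced data that center one ellipsoid at each minority example. The ellipsoid excludes all majority examples and has maximum volume over a compact family of Mahalanobis metrics. When the classes overlap, each ellipsoid fits sampling noise. We show that their vote nevertheless recovers the posterior probability, with an accuracy that improves as the family grows.

Suppose that both classes have densities on $\mathbb R^d$, $d\ge2$, and that the metric entropy $L$ of the family exceeds a constant depending on $d$. We prove two results in the large-sample limit, with the family and the class prior fixed: 1) the number of ellipsoids covering a point is approximately Poisson with mean $L$ times the posterior odds, and a suitable threshold comes within $4/\sqrt L$ of the optimal F-measure, whatever the prior; 2) in the worst case, no rule combining the covering ellipsoids improves on the order $1/\sqrt L$. Selecting the family and the threshold by validation gives a classifier that is consistent for every pair of densities.

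**Keywords:** unbalanced data, local metric learning, Bayes consistency, F-measure, empty ellipsoids.

## 1 Introduction

In applications such as fraud detection, the class of interest is rare and lies inside the bulk of the other class. Such a class cannot be found by looking for outliers, and a detector is judged by its F-measure rather than by its accuracy.

For this setting, Metzler et al. [MBB+18] introduced the algorithm $ME^2$. It surrounds each positive example with a large ellipsoid that excludes the negative ones. They bounded the hinge loss of an ellipsoid on new negative data, and left two questions open. How should the ellipsoids be combined? How do the learned metrics and radii relate to the error of the resulting classifier?

There is a reason to expect a discouraging answer. Where the classes overlap, an ellipsoid free of negative examples is an accidental gap in the sample. A richer family of metrics only finds larger accidents. Accordingly, the bound of [MBB+18] deteriorates as the regularization is relaxed.

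In this paper, we answer both questions for excluding ellipsoids of maximum volume, and the answer goes the other way. Let $L$ be the logarithm of the number of essentially different metrics in the family, and let $N(x)$ be the number of ellipsoids covering $x$. Assume that the classes have densities, that $d\ge2$ and that $L\ge L_0(d)$. In the large-sample limit, we prove the following.

- The ratio $N(x)/(N(x)+L)$ estimates the posterior probability. A suitable threshold loses at most $4/\sqrt L$ in F-measure. This bound involves neither the imbalance ratio nor any smoothness assumption (Theorem 2).
- The order $1/\sqrt L$ is optimal among rules that combine the covering ellipsoids. If the ellipsoids come from the convex program of $ME^2$ with hard constraints, every such rule has a worst-case loss of at least $1/(510d)$, for all values of the hyperparameters (Corollary 2).
- Solving the same volume problem at the test point gives a one-nearest-neighbor rule that fits every training label and has excess error $O(\log L/L)$ (Theorem 3).

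Thus the entropy of the family plays the role of $k$ in the $k$-nearest-neighbor rule, although no ellipsoid contains a single negative example. The main step is to prove that these separately optimized ellipsoids cover space almost uniformly (Proposition 2).

Section 2 recalls $ME^2$ and related work. Section 3 defines the optimization problem and the vote. Section 4 proves the guarantees and Section 5 the lower bounds. Section 6 concludes.

## 2 Maximum Excluding Ellipsoids

Write $\|u\|_M^2=u^TMu$. Given a positive center $c$ and negative examples $x_1,\dots,x_n$, $ME^2$ solves

$$
\begin{array}{ll}
\min\limits_{R,M,\xi} & \frac1n\sum_i\xi_i+\mu(B-R)^2+\lambda\|M-I\|_F^2,\\
\text{s.t.} & \|x_i-c\|_M^2\ge R-\xi_i,\quad \xi_i\ge0,\quad 0\le R\le B,
\end{array}\tag{1}
$$

where $\mu,\lambda,B>0$. We call *hard $ME^2$* the version in which all $\xi_i$ are zero.

Excluding spheres also underlie the class cover catch digraphs of [PMDS03], where consistency is proved for strictly separated classes. In [MC16], these classifiers are studied on unbalanced and overlapping data, together with a variant that relaxes exclusion to avoid overfitting. Counting data-dependent neighborhoods centered at the examples goes back to variable kernel estimates [BMP77]. Uniform coverage by an ensemble is central to stochastic discrimination [Kle96], where it is a requirement on the ensemble. Here it is a consequence of volume maximization.

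The one-nearest-neighbor rule can asymptotically make nearly twice the Bayes error [CH67]. With $k$ neighbors, the worst-case asymptotic excess error has order $1/\sqrt k$ [DGL96], and letting $k$ grow gives consistency [Sto77]. Local metrics are usually introduced to reduce bias [HT96], and the consistency theorems of [Hat15] for varying norms require a bounded family and $k\to\infty$. Consistency has also been obtained with one neighbor after condensing the sample [KW15], with singular weights [DGK98, BHM18], and by averaging the labels of layered neighbors [BD10]. In the present work, the averaging comes from the optimization of the metric itself.

Largest empty regions are classical in geometric probability [Jan87]. Recently, Peres and Yang [PY26] found the asymptotic volume of the largest empty convex body in a uniform sample. Our Proposition 1 follows the same scheme of nets and second moments. To analyze a classifier, we also need the joint behavior of the maximizers at different centers, which these works do not address.

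## 3 Problem Formulation

Let $d\ge2$. The sample $S$ consists of $n$ negative examples with density $f_-$, and $P$ consists of $p$ positive examples with density $f_+$. All examples are independent. Limits are taken as $n,p\to\infty$ with $p/(n+p)\to\pi\in(0,1)$. A test pair $(X,Y)$ has the same class densities, with $\mathbb P(Y=1)=\pi$. The posterior probability and the posterior odds are

$$
\eta=\frac{\pi f_+}{\pi f_++(1-\pi)f_-},\qquad w=\frac{\eta}{1-\eta}.
$$

A *metric* is a symmetric positive definite matrix of determinant one. We write $|A|$ for the volume of $A$, and $E(c,M,v)$ for the open $\|\cdot\|_M$-ball with center $c$ and volume $v$. Given a nonempty compact family $\mathcal M$ of metrics, we consider

$$
\begin{array}{ll}
\max\limits_{R,\ M\in\mathcal M} & R,\\
\text{s.t.} & \|x-c\|_M^2\ge R\quad\text{for all }x\in S.
\end{array}\tag{2}
$$

Compared with (1), exclusion is exact, and the constraint $M\in\mathcal M$ replaces the penalties. Since $\det M=1$, Problem (2) maximizes volume. We denote the optimal ellipsoid by $E_c$ and its volume by $V(c;S)$. Ties are broken by taking the lexicographically first matrix.

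The distance between two metrics is

$$
\rho(M,M')=\sup_{u\ne0}\big|\log(\|u\|_M/\|u\|_{M'})\big|.
$$

**Definition 1.** *The entropy $L$ of $\mathcal M$ is the logarithm of the smallest number of closed $\rho$-balls of radius one that cover $\mathcal M$.*

Spheres have $L=0$. A family of $J$ metrics at mutual distances greater than two has $L=\log J$, and (2) then amounts to $J$ nearest-neighbor queries. Every unbounded set of metrics, for example the diagonal ones, therefore contains families of arbitrarily large entropy.

For $L>0$, the *vote* is defined by

$$
N(x)=\sum_{c\in P}\mathbf 1\{x\in E_c\},\qquad
\hat\eta(x)=\frac{N(x)}{N(x)+L},\qquad
g_\tau(x)=\mathbf 1\{\hat\eta(x)>\tau\}.
$$

A fixed classifier $g$ has error $\mathrm{Err}(g)=\mathbb P(g(X)\ne Y)$ and F-measure $F(g)=2\mathbb E[\eta g]/(\pi+\mathbb Eg)$. Their optimal values are denoted by $\mathrm{Err}^*$ and $F^*$.

Let $\theta\in(0,1)$ be the unique solution of $\mathbb E(\eta-\theta)_+=\theta\pi$, and put $g^*=\mathbf 1\{\eta>\theta\}$. Substituting this equation in the definition of $F$ gives

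$$
2\theta-F(g)=\frac{2\,\mathbb E\big[|\eta-\theta|\,\mathbf 1\{g\ne g^*\}\big]}{\pi+\mathbb Eg}.\tag{3}
$$

In particular $F^*=2\theta$, as is known from [ZEPB13, Chz19]. Similarly, $\mathrm{Err}(g)-\mathrm{Err}^*$ equals the numerator in (3) when $\theta$ is replaced by $1/2$, in $g^*$ as well.

Throughout, $q=d(d+1)/2$, and $C$ denotes constants that depend only on $d$. We say that $L$ is *large* if $L\ge L_0(d)$, for a sufficiently large constant $L_0(d)$.

## 4 Generalization Guarantees

We first reduce the problem to a Poisson process. We then estimate the volume of one ellipsoid and show that the ellipsoids cover space uniformly. The generalization bound follows from these two estimates.

### 4.1 Poisson Limit

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. Solve (2) at every $c\in\mathbb R^d$, with $\Pi$ in place of $S$, and set

$$
V=|E_0|,\qquad Z=\int\mathbf 1\{0\in E_c\}\,dc.
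$$

Thus $Z$ is the volume of the set of centers that would vote for the origin. By stationarity,

$$
\mathbb EZ=\int\mathbb P(-c\in E_0)\,dc=\mathbb EV.\tag{4}
$$

**Lemma 1.** *Let $x$ be a Lebesgue point of $f_-$ and $f_+$.*

*(a) If $f_-(x)>0$, then $nf_-(x)V(x;S)$ converges in law to $V$. Moreover, $N(x)$ converges in law to a variable which, given $Z$, is Poisson with mean $w(x)Z$.*

*(b) If $f_-(x)=0<f_+(x)$, then $nV(x;S)$ and $N(x)$ tend to infinity in probability.*

The proof, a local approximation in the spirit of [PY03], is in Appendix A.

We need to show that $Z$ is close to $L$. For a function $G$ of a point configuration, put $D_zG(\Pi)=G(\Pi\cup\{z\})-G(\Pi)$. For $t\in[0,1]$, let $\Pi_t$ be obtained by keeping each point of $\Pi$ independently with probability $t$ and adding an independent Poisson process of intensity $1-t$. It has the same law as $\Pi$.

**Theorem 1 (from [LP18], Thm 20.2).** *If $G$ is bounded, measurable, and depends only on the points in a fixed bounded set, then*

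$$
\operatorname{Var}G(\Pi)=\int_0^1\mathbb E\int D_zG(\Pi)\,D_zG(\Pi_t)\,dz\,dt.
$$

We will use this identity as in [Cha14]: if slight resampling destroys the optimizers, only values of $t$ near one contribute.

### 4.2 Volume of an Ellipsoid

We need three geometric facts, proved in Appendix B.

**Lemma 2.** *(a) For $0<\varepsilon\le1$, an $\varepsilon$-separated subset of a $\rho$-ball of radius $r$ has at most $(3e^{4r}/\varepsilon)^q$ elements.*

*(b) Two ellipsoids with metrics $M,M'$, arbitrary centers and volumes at most $v$ have an intersection of volume at most $Cve^{-\rho(M,M')/d}$.*

*(c) Let $A,A'$ be ellipsoids centered at $0$ and $c$. If $|A\triangle A'|\le\delta|A|$ with $0<\delta\le1/C$, then $c\in C\delta A$.*

Let $\mathcal N_\varepsilon$ be a maximal $\varepsilon$-separated subset of $\mathcal M$. Every metric of $\mathcal M$ is within $\varepsilon$ of $\mathcal N_\varepsilon$. By (a), this set has at most $Ce^L\varepsilon^{-q}$ elements.

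**Proposition 1.** *We always have $\mathbb EV\le C(1+L)$. Moreover, there is $K=K(d)$ such that, for large $L$, the numbers $a=L-K\log L$ and $b=L+K\log L$ satisfy*

$$
\mathbb P(V<a)\le L^{-3},\qquad \mathbb E[V\mathbf 1\{V>b\}]\le L^{-2}.
$$

**Proof.** Let $v\ge1$ and $\varepsilon=1/(dv)$. If $V\ge v$, then for some $M\in\mathcal N_\varepsilon$ the ellipsoid $E(0,M,ve^{-d\varepsilon})$ contains no point of $\Pi$. Its volume is at least $v-1$. A union bound gives

$$
\mathbb P(V\ge v)\le Cv^qe^{L-v}.
$$

Integration yields $\mathbb EV\le C(1+L)$. For large $L$, it also yields $\mathbb E[V\mathbf 1\{V>b\}]\le CL^{q+1-K}$.

For the lower tail, let $\mathcal D$ be a maximal $r$-separated subset of $\mathcal M$, with $r=6d\log L$. The balls of radius $r$ around its elements cover $\mathcal M$. By Lemma 2(a), each of them is covered by $(3e^{4r})^q$ unit balls. Hence $\#\mathcal D\ge3^{-q}e^LL^{-24dq}$.

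Let $T$ count the $M\in\mathcal D$ for which $E(0,M,a)$ avoids $\Pi$. With $K=24dq+5$, we have $\mathbb ET=e^{-a}\#\mathcal D\ge L^4$. By Lemma 2(b), two of these ellipsoids overlap in volume at most $L^{-4}$. They are therefore both empty with probability at most $\exp(-2a+L^{-4})$. Chebyshev's inequality gives

$$
\mathbb P(V<a)\le\mathbb P(T=0)\le\frac1{\mathbb ET}+e^{L^{-4}}-1\le L^{-3}.\qquad\square
$$

From now on, $L_0$ is such that $L/2\le a\le b\le2L-2$.

### 4.3 Uniform Coverage

Equation (4) and Proposition 1 determine the mean of $Z$. They leave open the possibility that the ellipsoids pile up in a few large gaps and miss most of the space. To rule this out, we show that two nearly maximal ellipsoids either barely meet or almost coincide.

**Definition 2.** *Fix $t\in[0,1]$. A contact is a pair $A=E(0,M,v)$, $A'=E(c,M',v')$, with $M,M'\in\mathcal M$ and $v,v'\in[a,b]$, such that $A$ avoids $\Pi$, $A'$ avoids $\Pi_t$, and $|A\cap A'|\ge L^{-2}$.*

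**Lemma 3.** *Let $L$ be large and $t\in[0,1]$. Every contact satisfies $c\in L^{5d}A$. Moreover, outside an event of probability at most $L^{-5d^2-3}$, every contact satisfies*

$$
c\in\delta A\quad\text{and}\quad 1-t\le\delta,\qquad\text{where }\delta=\frac{C\log L}{L}.
$$

**Proof.** By Lemma 2(b), a contact has $\rho(M,M')\le4d\log L$. As $(b/a)^{1/d}\le2$, it follows that $A'-c\subset2L^{4d}A$. Since $A$ meets $A'$, we get $c\in L^{5d}A$. By symmetry, $c\in L^{5d}(A'-c)$ as well.

The points common to $\Pi$ and $\Pi_t$, and the points belonging to only one of them, form three independent Poisson processes of intensities $t$, $1-t$ and $1-t$. So, for fixed sets, the probability that $A$ avoids $\Pi$ and $A'$ avoids $\Pi_t$ is $e^{-\Phi(A,A')}$, where

$$
\Phi(A,A')=|A|+|A'|-t|A\cap A'|=|A\cup A'|+(1-t)|A\cap A'|.
$$

We now approximate every contact from inside by a pair taken from a deterministic list.

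- Choose $M_1,M_2\in\mathcal N_{1/L}$ within $1/L$ of $M,M'$. There are at most $Ce^LL^q$ choices of $M_1$. Since $\rho(M_1,M_2)\le4d\log L+2$, Lemma 2(a) leaves at most $L^C$ choices of $M_2$ for each of them.
- Let $s$ be the radius of a Euclidean ball of volume $a$. We have $\|c\|_{M_2}\le CL^{5d}s$. Hence we can choose $c_2$ with $\|c-c_2\|_{M_2}\le s/L$ from a net of at most $L^C$ points.
- Shrink both radii by the factor $1-2/L$, and round the volumes down to integers $v_1,v_2$. This gives $A_1=E(0,M_1,v_1)\subset A$ and $A_2=E(c_2,M_2,v_2)\subset A'$. Each volume has decreased by at most $4d+1$.

The list has at most $e^LL^C$ pairs, and $\Phi(A_1,A_2)\ge\Phi(A,A')-8d-2$. Take a union bound over the listed pairs with $\Phi>L+K'\log L-8d-2$, for a sufficiently large $K'=K'(d)$. Outside an event of probability $L^{-5d^2-3}$, every contact then satisfies

$$
|A\cup A'|+(1-t)|A\cap A'|\le a+\Lambda,\qquad \Lambda=(K+K')\log L.
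$$

Both ellipsoids have volume at least $a$. Consequently,

$$
|A\triangle A'|\le2\Lambda,\qquad |A\cap A'|\ge a-\Lambda\ge L/4,\qquad (1-t)|A\cap A'|\le\Lambda.
$$

The last two inequalities give $1-t\le4\Lambda/L$. The first one and Lemma 2(c) give $c\in C(\Lambda/L)A$. $\square$

**Proposition 2.** *For large $L$,*

$$
\mathbb E\big(\sqrt Z-\sqrt L\big)^2\le\frac{C\log^3L}{L}.
$$

**Proof.** *Step 1: truncation.* Define $A_c=\emptyset$ if $V(c;\Pi)<a$. Otherwise, put $v=\min(V(c;\Pi),b)$ and $A_c=E(c,M,v)$, where $M$ is the lexicographically first metric of $\mathcal M$ for which this ellipsoid avoids $\Pi$. Such a first metric exists because the admissible ones form a nonempty compact set.

Let $A_c^z$ be the same set computed from $\Pi\cup\{z\}$. Adding a point can only remove admissible ellipsoids, so

$$
z\notin A_c\quad\Longrightarrow\quad A_c^z=A_c.\tag{5}
$$

Set $G=\int\mathbf 1\{0\in A_c\}\,dc$. Since $\mathcal M$ is compact and $|A_c|\le b$, Theorem 1 applies to $G$. We have $A_c=E_c$ whenever $a\le V(c;\Pi)\le b$. Arguing as in (4) and using Proposition 1, we obtain

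$$
\mathbb E|Z-G|\le\mathbb E|E_0\triangle A_0|\le3L^{-2},\qquad
a(1-L^{-3})\le\mathbb EG\le b.\tag{6}
$$

*Step 2: reduction to overlaps.* Fix $t$, and let $B_c,B_c^z$ be the analogues of $A_c,A_c^z$ for $\Pi_t$. By (5),

$$
|D_zG(\Pi)|\le\int\mathbf 1\{z\in A_c,\ 0\in A_c\cup A_c^z\}\,dc,
$$

and likewise for $\Pi_t$. Multiply these two inequalities, integrate in $z$ and take expectations. The pair $(\Pi,\Pi_t)$ is stationary, so we may translate the first center to the origin and integrate over the covered point instead. This gives

$$
I_t:=\mathbb E\int|D_zG(\Pi)D_zG(\Pi_t)|\,dz
\le\mathbb E\int\!\!\int_{A_0\cap B_c}\big|(A_0\cup A_0^z)\cap(B_c\cup B_c^z)\big|\,dz\,dc.\tag{7}
$$

The same translation and the Cauchy–Schwarz inequality give

$$
\mathbb E\int|A_0\cap B_c|\,dc=\mathbb E[G(\Pi)G(\Pi_t)]\le\mathbb EG^2.\tag{8}
$$

*Step 3: contacts.* For $z\in A_0$, let $H_z$ be the set of centers $c$ for which one of the four pairs in $\{A_0,A_0^z\}\times\{B_c,B_c^z\}$ is a contact. The integrand in (7) is at most $4L^{-2}$ if $c\notin H_z$, and it is always at most $2b$. By (8),

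$$
I_t\le4L^{-2}\,\mathbb EG^2+2b\,\mathbb E\int_{A_0}|H_z|\,dz.
$$

For a given $z$, only two ellipsoids centered at the origin are involved. Lemma 3 therefore shows that $|H_z|\le2bL^{5d^2}$ always. Outside its exceptional event, $|H_z|\le2b\delta^d\mathbf 1\{1-t\le\delta\}$ for all $z$. Since $b\le2L$,

$$
I_t\le4L^{-2}\,\mathbb EG^2+4b^3\delta^d\,\mathbf 1\{1-t\le\delta\}+32.
$$

*Step 4: integration.* Theorem 1 now yields

$$
\operatorname{Var}G\le4L^{-2}(\operatorname{Var}G+b^2)+4b^3\delta^{d+1}+32.
$$

As $d\ge2$ and $\delta\le1$, we have $b^3\delta^{d+1}\le(b\delta)^3\le C\log^3L$. Hence $\operatorname{Var}G\le C\log^3L$, and (6) gives $\mathbb E(G-L)^2\le C\log^3L$. We conclude with (6) and the inequality

$$
\big(\sqrt Z-\sqrt L\big)^2\le2|Z-G|+2(G-L)^2/L.\qquad\square
$$

### 4.4 Generalization Bound

It remains to pass from the posterior to the two performance measures. The first inequality below is classical [DGL96].

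**Lemma 4.** *Let $h:\mathbb R^d\to[0,1]$ be measurable and let $\Delta>0$. Then*

$$
\mathrm{Err}(\mathbf 1\{h>\tfrac12\})-\mathrm{Err}^*\le2\,\mathbb E|h-\eta|,\qquad
F^*-F(\mathbf 1\{h>\theta-\tfrac\Delta2\})\le2\Delta+\frac{\mathbb E(h-\eta)^2}{\pi\Delta}.
$$

**Proof.** Where $h$ and $\eta$ lie on different sides of $1/2$, we have $|\eta-1/2|\le|h-\eta|$. This proves the first inequality.

For the second, let $g=\mathbf 1\{h>\theta-\Delta/2\}$. We claim that, pointwise,

$$
(\eta-\theta+\Delta)g\ge(\eta-\theta)_+-\frac{(h-\eta)^2}{2\Delta}.
$$

The last term is needed in only two cases: $g=0$ with $s=\eta-\theta>0$, and $g=1$ with $s=\theta-\Delta-\eta>0$. In both cases the shortfall is $s$, and $(h-\eta)^2\ge(s+\Delta/2)^2\ge2s\Delta$. This proves the claim.

Taking expectations, we get

$$
\mathbb E[\eta g]\ge\theta(\pi+\mathbb Eg)-\Delta\,\mathbb Eg-\frac{\mathbb E(h-\eta)^2}{2\Delta}.
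$$

Dividing by $(\pi+\mathbb Eg)/2$ gives the result. $\square$

We can now state the main result. Expectations include the training sample.

**Theorem 2.** *Let $d\ge2$, and let $\mathcal M$ be a compact family of metrics with entropy $L\ge L_0(d)$. For all densities $f_-,f_+$ and every $\pi\in(0,1)$, the following hold.*

*(a) For almost every $x$ with $f_-(x)>0$, the limit law of $N(x)$ is within total variation distance $C\sqrt{w(x)\log^3L/L}$ of the Poisson law with mean $Lw(x)$.*

*(b) The vote estimates the posterior:*

$$
\lim\mathbb E\big(\hat\eta(X)-\eta(X)\big)^2\le\frac{2\pi}{L}.
$$

*(c) With $\tau=(F^*-L^{-1/2})/2$,*

$$
\limsup\big(F^*-\mathbb EF(g_\tau)\big)\le\frac4{\sqrt L},\qquad
\limsup\big(\mathbb E\,\mathrm{Err}(g_{1/2})-\mathrm{Err}^*\big)\le3\sqrt{\frac\pi L}.
$$

**Proof.** The Hellinger affinity of the Poisson laws with means $u$ and $u'$ is $\exp(-(\sqrt u-\sqrt{u'})^2/2)$. Their total variation distance is therefore at most $|\sqrt u-\sqrt{u'}|$. Part (a) follows from Lemma 1 and Proposition 2.

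For (b), fix a Lebesgue point with $f_-(x)>0$, and give $N$ its limit law. Put $\zeta=Z/L$, so that $N$ is conditionally Poisson with mean $wL\zeta$. Since $|\hat\eta-\eta|\le(1-\eta)|N/L-w|$,

$$
\mathbb E[(\hat\eta-\eta)^2\mid Z]\le(1-\eta)^2\Big(\frac{w\zeta}{L}+w^2(\zeta-1)^2\Big)
\le\eta\Big(\frac\zeta L+(\zeta-1)^2\Big).
$$

If $\zeta\le4$, then $(\zeta-1)^2\le9(\sqrt\zeta-1)^2$. If $\zeta>4$, we use instead $(\hat\eta-\eta)^2\le\hat\eta+\eta$ and Jensen's inequality:

$$
\mathbb E[(\hat\eta-\eta)^2\mid Z]\le\frac{w\zeta}{1+w\zeta}+\eta\le\eta(\zeta+1)\le5\eta(\sqrt\zeta-1)^2.
$$

In both cases, the conditional expectation is at most $\eta\,(\zeta/L+9(\sqrt\zeta-1)^2)$. By (4) and Propositions 1 and 2,

$$
\mathbb E(\hat\eta-\eta)^2\le\eta\Big(\frac1L+\frac{C\log^3L}{L^2}\Big)\le\frac{2\eta}{L}.
$$

At a Lebesgue point with $f_-(x)=0<f_+(x)$, Lemma 1 gives $\hat\eta(x)\to1=\eta(x)$ in probability. Dominated convergence and $\mathbb E\eta(X)=\pi$ prove (b).

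Part (c) follows from (b), the Cauchy–Schwarz inequality and Lemma 4 with $\Delta=L^{-1/2}$. $\square$

The factor $\pi$ in (b) cancels the factor $1/\pi$ in Lemma 4. This is why the F-measure bound does not depend on the imbalance. The threshold in (c) depends on $F^*$, but it can be learned together with the family.

**Corollary 1.** *Let $\mathcal M_1,\mathcal M_2,\dots$ be compact families whose entropies tend to infinity, and let $N_j$ be the count obtained from $\mathcal M_j$. Draw an independent validation sample of $\ell\to\infty$ copies of $(X,Y)$. Among the classifiers $\mathbf 1\{N_j>k\}$, with integers $1\le j\le\ell$ and $-1\le k\le\ell$, let $\hat g$ maximize the validation F-measure. Then $\mathbb EF(\hat g)\to F^*$ for all densities and every $\pi\in(0,1)$. If $\hat g$ minimizes the validation error instead, then $\mathbb E\,\mathrm{Err}(\hat g)\to\mathrm{Err}^*$.*

**Proof.** There are $O(\ell^2)$ candidates, and the denominator of $F$ is at least $\pi$. By Hoeffding's inequality, the differences between the validation scores and the true scores tend to zero in probability, uniformly over the candidates. For each fixed large $j$, the classifiers of Theorem 2(c) are eventually candidates. The limiting loss of $\hat g$ is thus at most $4/\sqrt{L_j}$, where $L_j$ is the entropy of $\mathcal M_j$. Let $j\to\infty$. $\square$

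If optimization is allowed at test time, we can solve (2) at the query, once against each class, and predict

$$
\tilde g(x)=\mathbf 1\{V(x;S)>V(x;P)\}.
$$

For $\mathcal M=\{I\}$, this is the one-nearest-neighbor rule. For every $\mathcal M$, it almost surely reproduces all training labels.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$
\limsup\big(\mathbb E\,\mathrm{Err}(\tilde g)-\mathrm{Err}^*\big)\le\frac{C\log L}{L}.
$$

**Proof.** Put $h(x)=V(x;S)/(V(x;S)+V(x;P))$, and apply Lemma 1 to each class. For almost every test point, $h(x)$ converges in law to $\eta V/(\eta V+(1-\eta)V')$, where $V'$ is an independent copy of $V$. This includes the cases $\eta\in\{0,1\}$. The limit differs from $\eta$ by

$$
\frac{\eta(1-\eta)|V-V'|}{\eta V+(1-\eta)V'}\le\frac{|V-V'|}{V+V'}.
$$

By Proposition 1, the right-hand side has expectation at most

$$
\frac{b-a}{2a}+2\,\mathbb P(V\notin[a,b])\le \frac{C\log L}{L}.
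$$

Dominated convergence and Lemma 4 finish the proof. $\square$

## 5 Lower Bounds

We now show that weights, or a different choice of excluding ellipsoids, cannot improve the order in Theorem 2.

Consider an algorithm that assigns a set $A(c,S)$ to each center $c$. A *combination* is a measurable rule of the form

$$
g(x)=\varphi\big(x,\ S,\ \{c\in P:x\in A(c,S)\}\big).
$$

The function $\varphi$ may depend on $n$, $p$, $\pi$ and $F^*$, but not otherwise on the distribution. It may use the positions, shapes and sizes of all the sets covering $x$. The votes of Theorem 2 are combinations. Rules that also inspect positive examples whose sets miss $x$, such as $\tilde g$ or the nearest-center rule of [MBB+18], are outside this class.

Let $Q=[0,1]^d$. The *mass* of the algorithm is

$$
m=\limsup_{n\to\infty}\ n\,\mathbb E|A(c,S)\cap Q|,
$$

where $c$ and the $n$ points of $S$ are independent and uniform on $Q$.

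**Lemma 5.** *(a) If $A(c,S)$ is an ellipsoid centered at $c$ that avoids $S$ and has its metric in $\mathcal M$, then $m\le\mathbb EV$.*

*(b) For hard $ME^2$, with hyperparameters that may depend on $n$ and $c$, we have $m\le q+1$.*

**Proof.** (a) We have $|A(c,S)|\le V(c;S)$. By Lemma 1, $nV(c;S)$ converges in law to $V$, so it suffices to check uniform integrability. Let $U$ be the largest open Euclidean ball centered at $c$ that avoids $S$. Compactness of $\mathcal M$ gives $V(c;S)\le C_{\mathcal M}|U|$. As $U$ has radius at most $\sqrt d$, we have $|U|\le C|U\cap Q|$. Finally, $\mathbb P(n|U\cap Q|>s)\le e^{-s}$ for all $s>0$.

(b) We use the support-constraint argument of [CC05]. The program has a strictly convex objective and linear constraints in $q+1$ variables. Solve it with $n+1$ negative examples. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, the solution is certified by at most $q+1$ of them. Removing any other example leaves the solution unchanged, so that example lies outside the ellipsoid learned without it. By exchangeability, $\mathbb E|A(c,S)\cap Q|\le(q+1)/(n+1)$. $\square$

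**Theorem 4.** *For every algorithm of finite mass $m$ and every combination $g$, there are a prior and piecewise constant densities on $Q$ such that*

$$
\limsup\big(F^*-\mathbb EF(g)\big)\ge\frac1{360\sqrt{1+m}}.
$$

*The same statement holds for $\mathbb E\,\mathrm{Err}(g)-\mathrm{Err}^*$.*

**Proof.** We use Le Cam's two-point method [Tsy09]. Put $\varepsilon=1/(15\sqrt{1+m})$, and split $Q$ into three slabs $Q_0,Q_1,Q_2$ of equal volume. For $\sigma=\pm1$, let $w_\sigma$ take the values $u_0$, $u+\sigma\varepsilon$ and $u-\sigma\varepsilon$ on these slabs. We choose

$$
(u_0,u)=(2-2\varepsilon,\tfrac12)\ \text{ for the F-measure},\qquad (u_0,u)=(1,1)\ \text{ for the error}.
$$

Set $\bar w=(u_0+2u)/3\in[5/6,1]$ and

$$
f_-=\mathbf 1_Q,\qquad f_+^\sigma=w_\sigma/\bar w,\qquad \pi=\bar w/(1+\bar w).
$$

The posterior odds are $w_\sigma$. By symmetry, the two distributions have the same $\pi$ and the same $F^*$.

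In both cases, the optimal classifier is $g^*_\sigma=\mathbf 1\{w_\sigma>u\}$. For the error this is clear. For the F-measure, the equation defining $\theta$ holds at $\theta=u/(1+u)$ exactly when $\int_Q(w_\sigma-u)_+=u\bar w$. Both sides equal $1/2-\varepsilon/3$.

The density of $X$ is $(1-\pi)(1+w_\sigma)$. On $Q_1\cup Q_2$, its product with $|\eta-u/(1+u)|$ equals $(1-\pi)\varepsilon/(1+u)\ge\varepsilon/4$. By (3) and its analogue for the error, the expected loss $r_\sigma$ satisfies

$$
r_\sigma\ge\frac\varepsilon4\int_{Q_1\cup Q_2}\mathbb P_\sigma\big(g(x)\ne g^*_\sigma(x)\big)\,dx.\tag{9}
$$

The law of $S$ does not depend on $\sigma$. Fix $x$ and $S$, and let $W=W(x)=\{c\in Q:x\in A(c,S)\}$. The prediction is a function of $p$ independent observations. Each is a positive example if that example falls in $W$, and a blank symbol otherwise.

The two positive densities are at least $1/4$ on $Q$ and differ by at most $3\varepsilon$. So $W$ contributes at most $9\varepsilon^2|W|$ to the squared Hellinger distance between the two laws of an observation. The two probabilities of a blank are at least $(1-|W|)/4$ and differ by at most $3\varepsilon\min(|W|,1-|W|)$. The blank thus also contributes at most $9\varepsilon^2|W|$. For $p$ observations, the total variation distance is therefore at most $5\varepsilon\sqrt{p|W|}$.

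Since $p/n\to\bar w\le1$, Fubini's theorem gives $p\int_Q\mathbb E|W(x)|\,dx\le1+m$ for large $n$. The two optimal classifiers disagree on $Q_1\cup Q_2$. Summing (9) over $\sigma$ and applying the Cauchy–Schwarz inequality, we obtain

$$
r_{+1}+r_{-1}\ge\frac\varepsilon4\Big(\frac23-5\varepsilon\sqrt{1+m}\Big)=\frac\varepsilon{12}.
$$

For one of the two signs, $\limsup r_\sigma\ge\varepsilon/24$. $\square$

**Corollary 2.** *Consider the worst-case limiting loss over all priors and densities, in either F-measure or error.*

*(a) For every compact family $\mathcal M$, every combination of excluding ellipsoids with metrics in $\mathcal M$ has a worst-case loss of at least $1/(C\sqrt{1+L})$.*

*(b) If $L\ge L_0(d)$, the best achievable worst-case loss of such a combination lies between $1/(510\sqrt L)$ and $4/\sqrt L$. The unweighted vote achieves the upper bound.*

*(c) Every combination of hard $ME^2$ ellipsoids has a worst-case loss of at least $1/(510d)$, for any hyperparameters depending on $n$ and $c$.*

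**Proof.** Combine Lemma 5 with Theorem 4. For (a), use $\mathbb EV\le C(1+L)$. For (b), use $1+\mathbb EV\le2L$ and Theorem 2. For (c), use $q+2\le2d^2$. $\square$

## 6 Conclusion

For classes with densities, we have determined up to an absolute constant the worst-case asymptotic loss of combinations of excluding ellipsoids, for every compact family of large entropy $L$. It has order $1/\sqrt L$, and counting the ellipsoids of maximum volume attains it. Learning the metric can therefore make the loss arbitrarily small on overlapping classes. This is impossible for combinations of spheres or of hard $ME^2$ ellipsoids.

These results are statistical and asymptotic. The constant $L_0(d)$ given by our proof is large, and the sample size needed to approach the limit depends on the densities, the prior and the family. Problem (2) is not convex in general, and we do not claim an efficient algorithm for large $L$. It would be interesting to know whether local maximizers already cover space uniformly, and how the entropy interacts with the slack variables of (1), which our bounds do not cover.

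## References

[BD10] G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *Journal of Multivariate Analysis*, 101, 2010.

[BHM18] M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In *NeurIPS*, 2018.

[BMP77] L. Breiman, W. Meisel, and E. Purcell. Variable kernel estimates of multivariate densities. *Technometrics*, 19, 1977.

[CC05] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[CH67] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

[Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[Chz19] E. Chzhen. Optimal rates for F-score binary classification. arXiv:1905.04039, 2019.

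[DGK98] L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65, 1998.

[DGL96] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Hat15] S. Hatko. k-Nearest neighbour classification of datasets with a family of distances. arXiv:1512.00001, 2015.

[HT96] T. Hastie and R. Tibshirani. Discriminant adaptive nearest neighbor classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 18, 1996.

[Jan87] S. Janson. Maximal spacings in several dimensions. *Annals of Probability*, 15, 1987.

[Kle96] E. M. Kleinberg. An overtraining-resistant stochastic modeling method for pattern recognition. *Annals of Statistics*, 24, 1996.

[KW15] A. Kontorovich and R. Weiss. A Bayes consistent 1-NN classifier. In *AISTATS*, 2015.

[LP18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

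[MBB+18] G. Metzler, X. Badiche, B. Belkasmi, S. Canu, E. Fromont, A. Habrard, and M. Sebban. Apprentissage de sphères maximales d'exclusion avec garanties théoriques. April 2018.

[MC16] A. Manukyan and E. Ceyhan. Classification of imbalanced data with a geometric digraph family. *Journal of Machine Learning Research*, 17, 2016.

[PMDS03] C. Priebe, D. Marchette, J. DeVinney, and D. Socolinsky. Classification using class cover catch digraphs. *Journal of Classification*, 20, 2003.

[PY03] M. Penrose and J. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13, 2003.

[PY26] Y. Peres and B. Yang. Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790, 2026.

[Sto77] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

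[ZEPB13] M.-J. Zhao, N. Edakunni, A. Pocock, and G. Brown. Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. *Journal of Machine Learning Research*, 14, 2013.

## A Proof of Lemma 1

Write $U_r$ for the open Euclidean ball of radius $r$ centered at the origin. By compactness, there is $\alpha>0$ such that the smallest semi-axis of every ellipsoid of the family is at least $\alpha$ times its largest one. Problem (2) commutes with translations and dilations.

(a) Rescale space by $y\mapsto(nf_-(x))^{1/d}(y-x)$. Since $x$ is a Lebesgue point, the intensities of the two rescaled samples converge in $L^1(U_r)$ to the constants $1$ and $w(x)$, for every $r$. The numbers of points in $U_r$ are binomial, and the points are independent given these numbers. The restrictions of the samples to $U_r$ therefore converge in total variation to independent Poisson processes with these intensities.

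Let $\mathcal G_r$ be the event that every open ball of radius $\alpha r$ contained in $U_{3r}$ contains a negative point. Each such ball contains a cell of the grid of side $\alpha r/(2\sqrt d)$. The number of cells meeting $U_{3r}$ does not depend on $r$. Hence, for the Poisson process, $\mathbb P(\mathcal G_r)\to1$ as $r\to\infty$.

Suppose that an ellipsoid of the family contains a point $y\in U_r$ and has largest semi-axis $s>r$. Shrink it about $y$ by the factor $r/s$. The resulting ellipsoid lies in the original one and in $U_{3r}$, and it contains a ball of radius $\alpha r$. On $\mathcal G_r$, the original ellipsoid thus contains a negative point of $U_{3r}$.

On $\mathcal G_r$, it follows that every excluding ellipsoid covering the origin has its center in $U_r$. It also follows that, for $c\in U_r$, the ellipsoid $E_c$ is determined by the negative points in $U_{3r}$. So the count and the volume at the origin depend only on the samples restricted to $U_{3r}$, as does the event $\mathcal G_r$ itself.

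Letting first $n\to\infty$ and then $r\to\infty$ proves convergence to the corresponding Poisson quantities. Given $\Pi$, the limiting count is the number of points that an independent process of intensity $w(x)$ places in a set of volume $Z$. This proves (a).

(b) Rescale by $y\mapsto(pf_+(x))^{1/d}(y-x)$. The positive sample converges locally to a unit Poisson process. Every fixed ball is free of negative points with probability tending to one, so $nV(x;S)\to\infty$ in probability.

If $U_{r+r/\alpha}$ contains no negative point and $c\in U_r$, the largest semi-axis of $E_c$ exceeds $r/\alpha$, because $E_c$ has a negative point on its boundary. Its smallest semi-axis then exceeds $r$, so it covers the origin. With probability tending to one, $N(x)$ is therefore at least the number of positive points in $U_r$. Let $r\to\infty$. $\square$

## B Proof of Lemma 2

Volumes and the distance $\rho$ are invariant under linear changes of coordinates of determinant one.

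(a) We may assume that the ball is centered at $I$. Its matrices then have their eigenvalues in $[e^{-2r},e^{2r}]$. If two of them satisfy $\|M-M'\|_{\mathrm{op}}\le\varepsilon e^{-2r}$, their quadratic forms are within a factor $1+\varepsilon$ of each other, so $\rho(M,M')\le\varepsilon/2$.

An $\varepsilon$-separated set is thus $\varepsilon e^{-2r}$-separated in operator norm. It lies in a ball of radius $e^{2r}$ of the $q$-dimensional space of symmetric matrices. Comparing volumes bounds its size by $(1+2e^{4r}/\varepsilon)^q\le(3e^{4r}/\varepsilon)^q$.

(b) Enlarge both ellipsoids to volume $v$, and assume that the first is a ball of radius $s$. The second has semi-axes $ss_1,\dots,ss_d$, with $\prod_is_i=1$ and $\max_i|\log s_i|=\rho(M,M')$. Hence $\min_is_i\le e^{-\rho(M,M')/d}$. The second ellipsoid therefore lies in a slab of width $2se^{-\rho(M,M')/d}$. This slab meets the ball in volume at most $Cs^de^{-\rho(M,M')/d}$.

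(c) The reflection about $c$ preserves $A'$ and maps $A$ to $A+2c$. By the triangle inequality,

$$
|A\triangle(A+2c)|\le2\delta|A|.
$$

After a linear change of coordinates, $A$ is the unit ball. Integrating along the chords parallel to $c$ shows that $|A\triangle(A+2c)|\ge C^{-1}\min(1,\|c\|)\,|A|$. For $\delta$ small enough in terms of $d$, this forces $\|c\|<C\delta$. $\square$
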